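# DOMINATING SETS FOR PATHS, TOURS AND NETWORKS IN NORMED PLANES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a point facility serving convex regions in a normed plane, Carrizosa and Frenk used Helly's theorem to build a convex dominating set out of the closest points of pairs of regions. We show that pairs still suffice when the facility is a path, a tour or a network.

Consider a family of closed convex sets in a normed plane which is finite or has a bounded member. Let $K$ be a closed convex set containing a closest pair of points for every two members. We prove that any compact geodesic space with a nonexpansive image meeting all the sets has such an image inside $K$. In Euclidean three-space no fixed number can take the place of two, even for tours.

Localization results follow for extensive facilities, and for travelling salesman tours and Steiner trees with convex neighborhoods in the plane.

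**Keywords:** Dominating set, Helly-type theorem, Nonexpansive map, Location, Routing.

## 1 Introduction

Let $\gamma$ be a norm on $\mathbb R^2$ and let $A_i$, $i\in I$, be nonempty closed convex subsets of the plane. Given a componentwise nondecreasing function $\Phi$, consider the problem

$$\inf_T\ \Phi\big(L(T),(\operatorname{dist}(T,A_i))_{i\in I}\big),\tag{$N_\Phi$}$$

where $T$ ranges over the paths, the tours or the trees in the plane, and $L(T)$ is the length of $T$. This is a model for the location of an extensive facility (see [1] for a survey of such models). If all the distances are required to vanish, one obtains the travelling salesman problem with neighborhoods, [2], and its Steiner tree counterpart.

The case in which $T$ is a single point is treated by Carrizosa and Frenk, [3]. Their Theorem 2.2 concerns finite convex functions on $\mathbb R^n$, one of which has bounded level sets. It states that the closed convex hull of dominating sets for the subfamilies of $n$ functions dominates for the whole family. For compact regions in the plane they deduce (Lemma 4.2) that the search can be confined to the closed convex hull of points $z_{ij}\in A_i$ closest to $A_j$. We ask whether this set, which is computed from two regions at a time, also dominates for paths, tours and trees.

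For point regions the answer is known. The hull property of Wendell and Hurter, [4], was extended to several facilities in [5]. Moreover, every nonempty closed convex subset of a normed plane is a nonexpansive retract, [6], and so any network can be retracted into the hull of the demand points.

For general regions neither tool applies. The tours meeting a given region do not form a convex set, and their number of vertices is unbounded, which rules out Helly's theorem. Also, there may be no nonexpansive map into the hull that sends each region into itself (Example 2.1).

The localization results we know of for general regions come from the design of approximation schemes in the Euclidean plane. For disjoint polygons, Mitchell, [7, Lemma 2.4], and Spirkl, [8, Lemma 3], produce a list of windows, one of which contains a shortest tour. For the convex polygon of least perimeter meeting given convex polygons, Dumitrescu and Jiang find either a nearly optimal solution or a square containing an optimal one ([9], see also [10, Lemma 4]). These windows have a size controlled by the optimal value, which is not claimed for our set, and [7, 8] allow nonconvex regions. On the other hand, each of them is built for a particular objective.

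We show that the answer to the question is affirmative for every norm, provided that $z_{ij}$ and $z_{ji}$ are chosen to form a closest pair and that $I$ is finite or some region is bounded. Thus one convex set serves for every $\Phi$ and every type of network, and no edge of the network has to become longer. This follows from a Helly-type theorem for nonexpansive images of compact geodesic spaces, proved in Section 2. Sections 3 and 4 contain the applications.

Lengths and distances are measured with $\gamma$, and $\gamma_S(x)$ is the distance from $x$ to the set $S$. A *closest pair* of $A$ and $B$ is a pair $(z,z')\in A\times B$ with $\gamma(z-z')=\operatorname{dist}(A,B)$, so that $z=z'$ if the sets meet. A map *meets* a set, or *lies in* it, if its image does. We always assume $|I|\ge2$.

## 2 Dominance

We first describe the facilities to be located.

**DEFINITION 2.1** *A shape is a nonempty compact metric space $(M,\rho)$ in which any two points $m,m'$ are joined by a curve of length $\rho(m,m')$. A placement of $M$ is a map $\varphi:M\to\mathbb R^2$ with $\gamma(\varphi(m)-\varphi(m'))\le\rho(m,m')$ for all $m,m'\in M$.*

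For instance, the placements of an interval or a circle of length $\ell$ describe the paths or the tours of length at most $\ell$.

**DEFINITION 2.2** *Let $G$ be a finite connected graph, possibly with loops and multiple edges, regarded as a topological space. A $G$-network is a continuous map $\chi:G\to\mathbb R^2$ whose restriction to each edge $e$ has finite length $L_e(\chi)$. It is a path, a tour or a tree if $G$ is a single edge, a single loop or a tree.*

We call a norm *regular* if it is strictly convex and continuously differentiable off the origin. For a regular norm, the directional derivative $\gamma'(t;d)$ at $t\ne0$ is linear in $d$, is unchanged by positive scaling of $t$, and changes sign with $t$. Moreover,

$$\gamma'(t;d)\le\gamma(d),\quad\text{with equality if and only if } d\in\mathbb R_+t.\tag{1}$$

The next lemma is a differential form of familiar monotonicity properties of normed planes (cf. [11]).

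**LEMMA 2.1** *Let $\gamma$ be regular and let $u$ be a unit vector. As $x$ runs from $u$ to $-u$ along either half of the unit circle, both $\gamma'(x;u)$ and $\gamma'(u;x)$ decrease strictly from $1$ to $-1$.*

PROOF. By (1), both quantities lie in $(-1,1)$ when $x\ne\pm u$. Such an $x$ is a positive multiple of $b+\sigma u$, where $b$ is a fixed vector independent of $u$ and $\sigma$ runs from $+\infty$ to $-\infty$. Then $\gamma'(x;u)$ is the derivative of the strictly convex function $\sigma\mapsto\gamma(b+\sigma u)$, which gives the first claim.

The linear function $\gamma'(u;\cdot)$ takes each value of $(-1,1)$ on both halves of the unit circle. By strict convexity it takes no value more than twice on the circle. Hence it is injective on each half, which gives the second claim. □

The following lemma carries the main argument. Local variations of the kind used in its first step are classical in the theory of Steiner trees, [12].

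**LEMMA 2.2** *Let $\gamma$ be regular, and let $B_1,\dots,B_p$ and $C$ be nonempty compact convex subsets of $\mathbb R^2$ such that*

*(a) if $B_i\cap B_j\neq\emptyset$, where $i=j$ is allowed, then $C$ meets $B_i\cap B_j$;*

*(b) if $B_i\cap B_j=\emptyset$, then both points of every closest pair of $B_i$ and $B_j$ belong to $C$.*

*Fix a finite connected graph $G$, a number $\ell_e>0$ for each edge $e$, and an integer $q\ge1$. If a nonconstant $G$-network $\chi$ minimizes*

$$F(\chi):=\sum_e\big(L_e(\chi)/\ell_e\big)^q$$

*among the $G$-networks meeting every $B_i$, then $\chi$ lies in $C$.*

PROOF. For each $i$ choose a point of $G$ mapped into $B_i$, and subdivide $G$ at these points. By optimality, the length of $\chi$ on each piece equals the distance between the images of its ends. By strict convexity the image of the piece is a segment. We may therefore take $\chi$ affine on each piece, without changing its image or its lengths.

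Contract the pieces on which $\chi$ is constant. This gives a connected graph $\Gamma$ with at least one edge, each edge being mapped affinely onto a nondegenerate segment. The image of a node will be called its *position*. Every $\Gamma$-network induces a $G$-network. To an edge of $\Gamma$ coming from the edge $e$ of $G$ we give the weight $qL_e(\chi)^{q-1}/\ell_e^q>0$.

Call $B_i$ *private* to a node if this node is the only point of $\Gamma$ mapped into $B_i$. Consider a node at position $x$, whose edges leave it in the unit directions $t_1,\dots,t_k$ and have weights $c_1,\dots,c_k$. Take $r>0$ smaller than the lengths of these edges. Take it also so small that each $B_i$ not private to the node has a preimage outside the initial pieces of length $r$ of these edges.

The *shift* of the node in the direction $d$ replaces each initial piece $[x,x+rt_j]$ by $[x+\varepsilon d,x+rt_j]$, with $\varepsilon>0$ small. It changes $F$ by

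$$-\varepsilon\sum_jc_j\gamma'(t_j;d)+o(\varepsilon),$$

and the new network still meets every set that is not private to the node.

*Step 1. If $t_1,\dots,t_k$ lie in an open half-plane bounded by a line through the origin, then either $k=1$, or $k=2$ and $c_1=c_2$.*

Let $k\ge2$ and number the directions counterclockwise. Shift the node in the direction $t_k$, but let the first edge go from $x+\varepsilon t_k$ back to $x$ and then continue as before. The new network still passes through $x$, so it meets every $B_i$. Optimality gives the first of the inequalities

$$c_1\ge c_k+\sum_{1<j<k}c_j\gamma'(t_j;t_k),\qquad c_k\ge c_1+\sum_{1<j<k}c_j\gamma'(t_j;t_1),$$

and the second follows by symmetry. Adding them, we obtain $\sum_{1<j<k}c_j\gamma'(t_j;t_1+t_k)\le0$.

Turning counterclockwise from $t_j$ to $-t_j$, one reaches $t_k$ strictly before $-t_1$. Hence $\gamma'(t_j;t_k)>\gamma'(t_j;-t_1)$ by Lemma 2.1, and every term of the sum is positive. The sum must then be empty, so $k=2$, and the two inequalities give $c_1=c_2$.

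In particular, at such a node a small shift in the direction $d$ lowers $F$ whenever

$$g(d):=\sum_j\gamma'(t_j;d)>0.$$

*Step 2. The highest node.*

Suppose that $\chi$ does not lie in $C$, so that the position of some node is outside $C$. Choose a linear function $h$ whose maximum over the positions exceeds its maximum over $C$. After a small perturbation, $h$ takes different values at different positions.

Let $v$ be a node maximizing $h$. Put the origin at its position and use $h$ as the second coordinate. Let $H=\{h<0\}$, and let $\theta(x)\in(-\pi,0)$ be the polar angle of $x\in H$. Then $C\subset H$, and every position belongs to $H\cup\{0\}$.

The directions $t_1,\dots,t_k$ at $v$ belong to $H$, so $k\le2$ by Step 1. By (1), the function $g$ of the node $v$ is positive at $t_1$ and at $t_k$. Consider the intervals

$$\Theta_+=\theta(\{d\in H:g(d)>0\}),\qquad \Theta_i=\theta(B_i\cap H)\quad\text{for $B_i$ private to } v .$$

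All sets private to $v$ contain $0$. Hence by (a) the $\Theta_i$ are nonempty and meet pairwise.

If each $\Theta_i$ met $\Theta_+$, or if there were no private set, all these intervals would have a common point $\theta(d)$. Then $g(d)>0$, and $\varepsilon d$ would belong to every private set for small $\varepsilon$. The shift of $v$ in the direction $d$ would contradict optimality.

Thus there is a set $A$, private to $v$, whose interval misses $\Theta_+$. Reversing the first coordinate if necessary, we may assume that this interval lies below $\Theta_+$. Number the directions so that $\theta(t_1)\le\theta(t_k)$, and put $t=t_k$. Let $z\in A\cap H$, and let $y\in H$ satisfy $\theta(y)\ge\theta(t)$. Lemma 2.1 gives $\gamma'(y;z)\le\gamma'(t_k;z)\le\gamma'(t_1;z)$. Since $g(z)\le0$, we conclude that

$$\theta(z)<\theta(t)\quad\text{and}\quad\gamma'(y;z)\le0\qquad\text{for all such } z \text{ and } y.\tag{2}$$

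*Step 3. A walk.*

Leave $v$ along the edge with direction $t$. As long as the current node has a neighbor whose position belongs to $H$ and has a lexicographically larger value of $(\theta,\gamma)$, move to such a neighbor. The walk ends at a node $u\ne v$. Denote the successive positions by $x_0=0,x_1,\dots,x_N=w$.

For $d\ne0$ let $\alpha(d)\in[0,2\pi)$ be the counterclockwise angle from $-w$ to $d$. An edge at $u$ with $\alpha=\pi$ would lead to a position with the same $\theta$ and a larger $\gamma$. An edge with $\alpha>\pi$ would lead to a position in $H$ with a larger $\theta$. Hence all the edge directions at $u$ have $\alpha\in[0,\pi)$. Being finitely many, they lie in an open half-plane, and Step 1 applies to $u$. Let $s$ be the direction at $u$ of the last edge of the walk, pointing to $x_{N-1}$.

*Step 4. Every set $B$ private to $u$ contains a point $w+d_B$ such that*

$$\gamma'(w;d_B)<0\quad\text{and}\quad\alpha(s)<\alpha(d_B)<\pi.\tag{3}$$

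By (a) or (b), the sets $A$ and $B$ have a closest pair $(z,z')$ in $C\subset H$. We have $\gamma(z'-z)<\gamma(w)$. This is clear if $A$ and $B$ meet. Otherwise it follows from (b), because $(0,w)\in A\times B$ and $0\notin C$.

If $\theta(z')\ge\theta(t)$, then $z$ and $z'$ are linearly independent by (2), and (1) and (2) give

$$\gamma(z'-z)>\gamma'(z';z'-z)\ge\gamma(z').$$

This is impossible, since $0\in A$. Hence $\theta(z')<\theta(t)\le\theta(w)$, and $d_B:=z'-w$ satisfies $0<\alpha(d_B)<\pi$. Using (1) and (2) again,

$$\gamma(w)>\gamma(z'-z)\ge\gamma'(w;w+d_B-z)\ge\gamma(w)+\gamma'(w;d_B),$$

which is the first part of (3).

It remains to exclude $\alpha(s)\ge\alpha(d_B)$. In that case $\alpha(s)>0$, so $N\ge2$ and $\theta(x_{N-1})<\theta(w)$. The affine function $\lambda(x)=\det(d_B,x-w)$ satisfies $\lambda(0)<0\le\lambda(x_{N-1})$. It therefore vanishes at a point $x\neq0$ of the polygonal line $x_0x_1\cdots x_{N-1}$. As $\theta$ does not decrease along the walk,

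$$\theta(z')<\theta(t)\le\theta(x)\le\theta(x_{N-1})<\theta(w).$$

Thus the ray $\mathbb R_+x$ meets the segment $[z',w]$. This segment lies on the line $\{\lambda=0\}$, which the ray meets only at $x$. Hence $x\in[z',w]\subset B$ and $x\ne w$, although $B$ is private to $u$. This contradiction proves (3).

*Step 5. The node $u$ can be shifted.*

Let $g$ now refer to the node $u$. If no set is private to $u$, the shift in the direction $s$ contradicts optimality, since $g(s)>0$ by (1).

Otherwise, let $d$ be a vector $d_B$ with the largest value of $\alpha$. By (3) and Lemma 2.1,

$$\gamma'(s;d)\ge\gamma'(-w;d)>0.$$

If $u$ has a second edge, with direction $s'$, then $\gamma'(s';d)>\gamma'(w;d)$. Indeed, for $\alpha(s')\le\alpha(d)$ the left side is at least $\gamma'(-w;d)>0$, while for $\alpha(d)<\alpha(s')<\pi$ the inequality is Lemma 2.1. So $g(d)>0$ whether $u$ has one edge or two, and a small shift of $u$ in the direction $d$ lowers $F$.

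Finally, let $B$ be private to $u$. Since $\alpha(s)<\alpha(d_B)\le\alpha(d)<\pi$, we can write $d_B=as+bd$ with $a\ge0$ and $b>0$. The point

$$w+(a/r+b/\varepsilon)^{-1}d_B$$

belongs to the new piece $[w+\varepsilon d,w+rs]$, and it belongs to $B$ if $\varepsilon\le b$. Thus the shifted network meets every $B_i$, which contradicts the optimality of $\chi$. □

We can now prove the main result, in which the norm is arbitrary.

**THEOREM 2.1** *Let $A_i$, $i\in I$, be nonempty closed convex subsets of a normed plane, where $I$ is finite or some $A_i$ is bounded. Let $K$ be a closed convex set containing a closest pair of $A_i$ and $A_j$ for all $i\ne j$. If a shape $M$ has a placement meeting every $A_i$, then it has a placement in $K$ meeting every $A_i$.*

PROOF. Suppose first that $I$ is finite. Let $\varphi$ be the given placement, with $\varphi(m_i)\in A_i$, and fix closest pairs $(z_{ij},z_{ji})$ in $K$. Replace $K$ by the convex hull of all the $z_{ij}$, and $A_i$ by the convex hull of $\varphi(m_i)$ and the points $z_{ij}$, $j\neq i$. The hypotheses are preserved, and all the sets are now compact. Put $D_{ij}=\operatorname{dist}(A_i,A_j)$ and fix $\varepsilon\in(0,1)$.

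We begin by arranging conditions (a) and (b). Take $R>0$ with $\gamma_K\le R$ on every $A_i$. Take $\tau>0$ such that $\tau R\le\varepsilon$ and $2\tau R$ is less than every positive $D_{ij}$. The sets

$$B_i=\{x:\gamma_{A_i}(x)+\tau\gamma_K(x)\le\tau R\}$$

are compact and convex, $A_i\subset B_i$, and $\gamma_{A_i}\le\varepsilon$ on $B_i$. The set $K$ meets each $B_i$, and it meets $B_i\cap B_j$ if $D_{ij}=0$. If $D_{ij}>0$, then for $x\in B_i$ and $y\in B_j$,

$$\gamma(x-y)\ge D_{ij}-\gamma_{A_i}(x)-\gamma_{A_j}(y)\ge D_{ij}-2\tau R+\tau\big(\gamma_K(x)+\gamma_K(y)\big).$$

The value $D_{ij}-2\tau R>0$ is attained by the two points of $[z_{ij},z_{ji}]$ at distance $\tau R$ from its ends. Hence $B_i$ and $B_j$ are disjoint, and all their closest pairs lie in $K$.

Let $C=\{\gamma_K\le\varepsilon\}$. The norm $\gamma$ is a limit of regular norms, and any limit of closest pairs for these norms is a closest pair for $\gamma$. Since $C$ is a neighborhood of $K$, there is a regular norm $\nu$ with $\nu\le\gamma\le(1+\varepsilon)\nu$ for which $C$ and the $B_i$ satisfy (a) and (b).

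Next we approximate $M$ by a graph in the usual way (cf. [13, Section 7.5]). Choose a finite set $S\subset M$ containing all the $m_i$, such that each point of $M$ is within $\varepsilon^2$ of $S$. Join distinct points $m,m'\in S$ by an edge $e$ if $\rho(m,m')\le3\varepsilon$, and put $\ell_e=\rho(m,m')$. Call this graph $G$ and its edge set $E$, and let $\Delta$ be the diameter of $M$.

Given $m,m'\in S$, cut a shortest curve between them into $\lceil\rho(m,m')/\varepsilon\rceil$ equal parts, and move the cut points to nearest points of $S$. This produces a walk in $G$ of length at most $\rho(m,m')+2\Delta\varepsilon$. In particular $G$ is connected.

Take $q$ with $|E|^{1/q}\le1+\varepsilon$, and define $F$ using $\nu$-lengths. The affine extension of $\varphi|_S$ is a $G$-network meeting every $B_i$, with $F\le|E|$. Among the $G$-networks meeting every $B_i$, a minimizer $\chi$ of $F$ exists: parametrize the edges with constant speed, and use the Arzelà–Ascoli theorem and the lower semicontinuity of length.

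If $\chi$ is not constant, it lies in $C$ by Lemma 2.2. If it is constant, the $B_i$ have a common point, and by (a) every three of the sets $C$, $B_i$ $(i\in I)$ meet. By Helly's theorem the constant can then be taken in $C$. In both cases $F(\chi)\le|E|$, so the $\gamma$-length of $\chi$ on each edge $e$ is at most $(1+\varepsilon)^2\ell_e$.

Define $\psi_\varepsilon(m)=\chi(\bar m)$, where $\bar m$ is a point of $S$ nearest to $m$. For all $m,m'\in M$ and $i\in I$,

$$\gamma(\psi_\varepsilon(m)-\psi_\varepsilon(m'))\le(1+\varepsilon)^2\big(\rho(m,m')+2\varepsilon^2+2\Delta\varepsilon\big),\tag{4}$$

$$\gamma_K(\psi_\varepsilon(m))\le\varepsilon,\qquad\operatorname{dist}(\psi_\varepsilon(M),A_i)\le\varepsilon+3\varepsilon(1+\varepsilon)^2.\tag{5}$$

A diagonal argument gives a sequence $\varepsilon\to0$ along which $\psi_\varepsilon$ converges on a countable dense subset of $M$. By (4) and the compactness of $M$, it converges uniformly on $M$. The limit is a placement by (4). By (5) it lies in $K$ and meets every $A_i$.

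Now let $I$ be arbitrary and let $A_{i_0}$ be bounded. The placements in $K$ meeting $A_{i_0}$ form a compact set for uniform convergence. For each $i$, those that also meet $A_i$ form a closed subset. By the finite case these subsets have the finite intersection property, and so they have a common element. □

To express this in terms of functions, let $X\subset\mathbb R^2$ be nonempty, closed and convex. Let $f_i:X\to\mathbb R$, $i\in I$, have compact convex lower level sets. This includes the restrictions to $X$ of finite convex functions on $\mathbb R^2$ with bounded lower level sets.

**DEFINITION 2.3** *Let $M$ be a shape and $J\subset I$. A set $K\subset X$ is $(M,J)$-dominating if for every placement $\varphi$ of $M$ in $X$ there is a placement $\psi$ of $M$ in $K$ with*

$$\min_Mf_j\circ\psi\le\min_Mf_j\circ\varphi\qquad\text{for all } j\in J.$$

When $M$ is a point, these are the $J$-dominating sets of [3].

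**THEOREM 2.2** *Let all the $f_i$ have compact convex lower level sets, and let $K\subset X\subset\mathbb R^2$ be closed and convex. The following are equivalent.*

*(i) $K$ is $(M,I)$-dominating for every shape $M$.*

*(ii) $K$ is $([0,\ell],J)$-dominating for every $\ell\ge0$ and every $J\subset I$ with $|J|=2$.*

*(iii) For all $i\ne j$, any nonempty lower level sets of $f_i$ and of $f_j$ have a closest pair in $K$.*

*In particular, if each $K_J$ with $|J|=2$ is $([0,\ell],J)$-dominating for all $\ell\ge0$, then $\operatorname{clconv}(\bigcup_{|J|=2}K_J)$ satisfies (i).*

PROOF. Clearly (i) implies (ii). Assume (ii), and let $(x,y)$ be a closest pair of the two level sets. The segment $[x,y]$ is a placement of $[0,\gamma(x-y)]$ in $X$. A placement in $K$ dominating it for $\{i,j\}$ contains a point of each level set. These two points are at distance at most $\gamma(x-y)$, which proves (iii).

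Finally, (iii) implies (i) by Theorem 2.1, applied to the sets $A_i=\{x\in X:f_i(x)\le\min_Mf_i\circ\varphi\}$. □

Theorem 2.1 does not hold for arbitrary compact metric spaces $M$, and it cannot be obtained from a single map of the plane. One example shows both facts.

**EXAMPLE 2.1** In the Euclidean plane let $b=(0,1)$ and $A_0=[0,3]\times\{0\}$. For $k=1,2,3$ let $A_k$ be the segment from $b$ to $(k,0)$. The triangle $K=\operatorname{conv}\{b,(1,0),(3,0)\}$ contains a common point of every two of these sets.

The points $b$ and $(0,0)$ are at distance $1$, and together they meet all four sets. Conversely, suppose that two points at distance at most $1$ meet all four sets. One of them lies in two of $A_1,A_2,A_3$, so it is $b$. The other lies in $A_0$, so it is $(0,0)\notin K$.

Thus the theorem fails for a space of two points. It also follows that no nonexpansive map of the plane into $K$ sends each $A_i$ into itself. For $M=[0,1]$, the segment from $b$ to $(0,0)$ can be replaced by the segment from $(1,0)$ to $(6/5,3/5)$, which meets $A_1,A_2,A_3$ at three different points. □

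In view of [3], one might expect subfamilies of $n$ sets to suffice in $\mathbb R^n$. However, already in $\mathbb R^3$ no fixed number suffices.

**EXAMPLE 2.2** For every odd prime $p$ we construct $p$ triangles in Euclidean $\mathbb R^3$ and a closed half-space $K$ that contains a shortest tour for every proper subfamily, but none for the whole family.

Let $a_j=(\cos(2\pi j/p),\sin(2\pi j/p))$, with $j$ taken modulo $p$, and let $b_j$ be $a_j$ turned through a right angle. Fix $\eta>0$ so small that any points $x_j$ with $\|x_j-a_j\|\le2\eta$ are, in this cyclic order, the vertices of a convex polygon.

For $2\le|J|<p$, let $P_J<2\pi$ be the length of the shortest tour through the $a_j$, $j\in J$. This tour is the inscribed polygon, or a doubled chord. As $p$ is prime, some vertex $a_j$ separates two arcs of different lengths $\beta,\beta'$. Moving this vertex along $b_j$ changes the length at the rate $\pm(\cos(\beta/2)-\cos(\beta'/2))\ne0$. Hence there is $\kappa>0$ such that, for every such $J$, the segments $[a_j-\eta b_j,a_j+\eta b_j]$, $j\in J$, have a tour of length at most $P_J-\kappa$.

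Choose $\delta\in(0,\eta]$ and $Y>5$ with $2p\delta+20p\eta/Y<\kappa$, and put

$$A_j=\operatorname{conv}\{(a_j,Y),\ ((1+\delta)a_j\pm\eta b_j,\,0)\},\qquad K=\mathbb R^2\times(-\infty,Y-1].$$

Every point $(x,y)\in A_j$ satisfies

$$\|x-a_j\|\le2\eta(1-y/Y),\qquad\langle x,a_j\rangle=1+\delta(1-y/Y).\tag{6}$$

The set $K$ meets each $A_j$, which settles the subfamilies with one member. If $2\le|J|<p$, the bases of the triangles show that a shortest tour for $J$ has length at most $P_J-\kappa+2p\delta<2\pi$. If such a tour left $K$, it would stay above the height $Y-5$. By (6) its horizontal projection would pass within $10\eta/Y$ of each $a_j$, $j\in J$. Its length would then be at least $P_J-20p\eta/Y$, contrary to the choice of $\delta$ and $Y$. So it lies in $K$.

Consider now a tour meeting every $A_j$, at points $(x_j,y_j)$, and let $e_j$ be the unit vector along $a_{j+1}-a_j$. By (6) and the choice of $\eta$, its length is at least

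$$\sum_j\|x_{j+1}-x_j\|\ge\sum_j\langle x_{j+1}-x_j,e_j\rangle=2\sin(\pi/p)\sum_j\langle x_j,a_j\rangle\ge2p\sin(\pi/p).$$

Equality requires $y_j=Y$ for all $j$, and it holds for the polygon through the apexes. Hence no shortest tour for the whole family lies in $K$. □

## 3 A localization result in Location

We return to $(N_\Phi)$. In this section and the next, the $A_i$ are nonempty closed convex subsets of a normed plane, and $I$ is finite or some $A_i$ is bounded. We assume that every two of them have a closest pair, as is the case when they are compact. For each two indices we select one closest pair $(z_{ij},z_{ji})$, in any way, and put

$$K=\operatorname{clconv}\{z_{ij}:i,j\in I,\ i\ne j\}.$$

**LEMMA 3.1** *For every placement $\varphi$ of a shape $M$ there is a placement $\psi$ of $M$ in $K$ with*

$$\operatorname{dist}(\psi(M),A_i)\le\operatorname{dist}(\varphi(M),A_i)\qquad\text{for all } i\in I.$$

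*In particular, every $G$-network can be replaced by a $G$-network in $K$ without increasing the length of any edge or the distance to any $A_i$.*

PROOF. Put $r_i=\operatorname{dist}(\varphi(M),A_i)$. The closed convex sets $A_i'=\{\gamma_{A_i}\le r_i\}$ are met by $\varphi$, and $A_i'$ is bounded if $A_i$ is. The distance between $A_i'$ and $A_j'$ is at least $\max\{0,\gamma(z_{ij}-z_{ji})-r_i-r_j\}$. This value is attained by points of the segment $[z_{ij},z_{ji}]\subset K$. Hence Theorem 2.1 applies to the sets $A_i'$.

Given a $G$-network $\chi$, contract the edges of length zero and give every other edge $e$ the length $L_e(\chi)$. The resulting metric graph is a shape, and the parametrization of $\chi$ by arc length is a placement of it. Any placement of this shape induces a $G$-network whose length on $e$ is at most $L_e(\chi)$. □

Thus the infimum in $(N_\Phi)$ does not change when $T$ is confined to $K$, and $K$ contains an optimal solution whenever one exists. The same is true with a separate cost or length bound on each edge. It also holds for several networks at once, with an objective nondecreasing in their lengths and their distances to the regions, since they can be replaced one at a time.

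**REMARK 3.1** For compact regions $K$ is the set of [3, Lemma 4.2], except that there $z_{ij}$ and $z_{ji}$ may be chosen independently. For networks they have to be matched. With the Euclidean norm, $A_1=[0,1]\times\{0\}$ and $A_2=[0,1]\times\{1\}$, the segment from $(0,0)$ to $(1,1)$ dominates for points but contains no shortest path between the regions.

**REMARK 3.2** If every two regions have exactly one closest pair, then $K$ is the smallest closed convex set with the property of Lemma 3.1. Indeed, a path dominating $[z_{ij},z_{ji}]$ must contain a closest pair of $A_i$ and $A_j$.

## 4 A localization result in Routing

From now on $I$ is finite and the regions are compact, so that $K$ is a polygon, possibly degenerate. We consider problems in which every region has to be visited.

**LEMMA 4.1** *The polygon $K$ contains a shortest path, a shortest tour and a shortest tree meeting all the regions. It also contains points $y_i\in A_i$, $i\in I$, forming a set of least possible diameter.*

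PROOF. The minima exist by compactness, since it is enough to consider polygonal networks with a bounded number of vertices. The first statement now follows from Lemma 3.1. For the second, take an optimal choice $x_i\in A_i$ and apply Theorem 2.1 to the shape $M=\operatorname{conv}\{x_i:i\in I\}$, with the metric given by $\gamma$. A placement does not increase the diameter. □

A shortest tour for two regions contains a closest pair of them. Hence the lemma has the following Helly-type form: *if a closed convex subset of a normed plane contains a shortest tour for every two members of a finite family of compact convex sets, then it contains a shortest tour for the whole family.* The same holds for paths and trees.

**REMARK 4.1** Suppose that the norm is regular and that any two disjoint regions have only one closest pair. Then Lemma 2.2, with $C=K$ and $q=\ell_e=1$, shows that *every* shortest path, tour or tree of positive length lies in $K$.

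The last application concerns the problem of [9, 10], in which a region may also be met by the interior of the solution.

**LEMMA 4.2** *In the Euclidean plane, $K$ contains a compact convex set of least perimeter among those meeting all the regions.*

PROOF. By the Blaschke selection theorem there are optimal sets, and among them there is one, $T$, that minimizes $\mu(T)=\max_T\gamma_K$. Let $J$ be the set of indices $i$ for which $A_i$ misses the interior of $T$. The boundary of $T$, traversed twice if $T$ is a segment, is a tour meeting every $A_i$ with $i\in J$. By Lemma 3.1, some tour in $K$ meets these regions and is no longer. The perimeter of its convex hull $T'\subset K$ is at most that of $T$.

Put $T_\sigma=(1-\sigma)T+\sigma T'$. This set meets $A_i$ for $i\in J$ by convexity. For small $\sigma>0$ it also meets the other regions, since each of them contains an interior point of $T$. The perimeter is linear under Minkowski combinations, so $T_\sigma$ is optimal. Finally $\mu(T_\sigma)\le(1-\sigma)\mu(T)$, which forces $\mu(T)=0$. □

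## 5 Conclusions

For convex regions in a normed plane, finitely many or with one of them bounded, the reduction to pairs found in [3] for point facilities extends to all compact geodesic shapes. In particular, a polygon computed from pairwise closest points contains an optimal solution of the travelling salesman problem with compact convex neighborhoods, although that problem is NP-hard. It can therefore serve as the initial region of a branch and bound method, and each neighborhood can be cut down to its intersection with the polygon.

Examples 2.1 and 2.2 show that the result fails for a disconnected shape and in dimension three. Our proof obtains the dominating placement by minimization and compactness. We do not know whether a given polygonal network can be replaced by a dominating one in $K$ in polynomial time.
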